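# The Limit Point of Accelerated Randomized Coordinate Descent for Rank-Deficient Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a rank-deficient matrix $A$, the residual bounds for Nesterov accelerated randomized coordinate descent (NARCD) do not say which least-squares solution is computed. For unit columns and every acceleration parameter $\lambda\in[0,1/2]$, we prove that the iterates converge in mean square to a random solution whose mean is the solution nearest to the starting point. We bound its variance from both sides by one explicit spectral expression, in which an initial error along an eigenvalue $\mu$ of $A^TA$ has weight
$$\frac{\mu}{\sqrt{\lambda+\mu+\mu^2}}\,\log\Big(\mathrm e+\frac{\mu}{\lambda+\mu^2}\Big).$$
The upper constant is absolute. The lower constant is an absolute multiple of one minus the largest column leverage score. For $\lambda=0$ and $\mu\to0$, we obtain the sharp upper bound $(1+o(1))\pi^{-1}\sqrt\mu\log(1/\mu)$, which can be attained even when the nullity is a vanishing fraction of the dimension. For heavy ball momentum with a fixed parameter $0\le\delta<1/2$, the corresponding weight is $\mu$.

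**Keywords:** coordinate descent; Nesterov acceleration; momentum; rank deficiency; minimum-norm solution

**MSC:** 65F10; 65F20

## 1. Introduction

We study the least-squares problem
$$\min_x\|b-Ax\|^2,\qquad A\in\mathbb R^{m\times n},\quad n\ge2,\quad \|A_i\|=1\ \text{ for all } i, \tag{1}$$
where $A_i$ is the $i$th column and the rank is arbitrary. The randomized coordinate descent (RCD) method [2] draws $i$ uniformly and sets
$$x_{k+1}=x_k+\langle A_i,b-Ax_k\rangle e_i .$$

Wang, Li, Bao and Zhang [1] analyze two accelerations of RCD. The first, NARCD, uses the scheme of Nesterov [3] and Liu and Wright [4]. The second, RCDm, adds heavy ball momentum as in [5]. Their analysis allows $A$ to be rank deficient, but it measures the error only after multiplication by $A$. Their tomography experiment, however, compares the methods by displaying $x_k$ itself. This suggests a question: **do the two accelerations find the same solution as RCD, and how far is it from the minimum-norm solution?**

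Let $H=A^TA$, let $N$ be the orthogonal projector onto the null space of $A$, and put
$$x^\dagger=x_0+A^+(b-Ax_0),\qquad \eta=\min_iN_{ii},\qquad \bar\eta=\max_iN_{ii}.$$
Thus $x^\dagger$ is the solution nearest to $x_0$, and it is the minimum-norm solution if $x_0=0$. We have $\eta>0$ exactly when each column lies in the span of the others. The number $1-N_{ii}$ is the leverage score of column $i$. Lemma 2 of [1] bounds it by one, and the discarded part $N_{ii}$ is what moves the iterates within the null space.

Ma, Needell and Ramdas [6] explain that RCD misses the minimum-norm solution, and they correct this with additional row operations. The closest quantitative result that we know is due to Elboim, Peres and Peretz [7, Corollary 2.4]. They show that the variance of the limit of reversible asynchronous DeGroot dynamics, which is unaccelerated coordinate descent on a graph Laplacian, is comparable to the initial energy. For NARCD with $\lambda=0$, the potential function of [3] bounds the mean squared error of the auxiliary sequence by $\|x_0-x^\dagger\|^2$. We know of no sharper upper bound, and no lower bound, for the limit of the accelerated method.

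In this paper, we determine the variance of that limit for every $\lambda\in[0,1/2]$, up to absolute constants and a factor $\eta$ in the lower bound (Theorem 1). For an initial error along one eigenvalue $\mu$, and with $\eta$ bounded below, the relative variances have the following orders.

| Method | $\mu\le\lambda$ | $\lambda\le\mu\le1$ | $\mu\ge1$ |
|---|---|---|---|
| RCD, or RCDm with fixed $\delta<1/2$ | $\mu$ | $\mu$ | $\mu$ |
| NARCD | $\mu/\sqrt\lambda$ | $\sqrt\mu\,\log(\mathrm e+\min\{\mu/\lambda,1/\mu\})$ | $1$ |

For small $\lambda$, Nesterov acceleration therefore makes the limit worse for small eigenvalues and better for large ones. For $\lambda=0$ we also find the sharp constant $1/\pi$ (Theorem 2). The same theorem shows that a one-dimensional null space can absorb a fixed fraction of all the sampling noise, whereas it receives only a fraction $1/n$ under RCD on the same matrices.

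We do not require $\lambda$ to be at most the smallest nonzero eigenvalue of $H$, as the analyses in [1,3,4] do, and we use no restarts of the kind studied in [8]. The value $\lambda=0.05$ from the experiments in [1] is thus covered for every matrix.

We write $h=1/n$ and $\|x\|_M^2=x^TMx$. The index drawn at step $k$ is $i(k)$, and $E_k$ is expectation conditional on the earlier indices. Unless stated otherwise, the positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, are absolute. We read $\lambda^{-1/2}$ as $\infty$ when $\lambda=0$.

Section 2 treats NARCD and Section 3 treats RCDm. Section 4 gives examples and a lower bound for general momentum schemes. Section 5 concludes.

## 2. The Limit of Nesterov's Accelerated Randomized Coordinate Descent

In the recursions and proofs we translate the origin to $x^\dagger$. Then $Nx_0=0$ and $\langle A_i,b-Ay\rangle=-(Hy)_i$.

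**Algorithm 1 (NARCD [1]).** Fix $\lambda\in[0,1/2]$, and set $v_0=x_0$ and $\gamma_{-1}=0$. For $k=0,1,\dots$:

1. Let $\gamma_k$ be the larger root of $\gamma^2-h\gamma=(1-\lambda h\gamma)\gamma_{k-1}^2$.
2. Set $\beta_k=1-\lambda h\gamma_k$ and $\alpha_k=h\beta_k/(\gamma_k(1-\lambda h^2))$.
3. Set $y_k=\alpha_kv_k+(1-\alpha_k)x_k$ and $u_k=\beta_kv_k+(1-\beta_k)y_k$.
4. Draw $i=i(k)$ uniformly and independently, and put $g_k=(Hy_k)_i$.
5. Set $x_{k+1}=y_k-g_ke_i$ and $v_{k+1}=u_k-\gamma_kg_ke_i$.

Along an eigenvector of $H$ with eigenvalue $\mu\in[0,n]$, the expected iterates obey the *scalar recursion*. It consists of steps 1–3 followed by
$$x_{k+1}=(1-h\mu)y_k,\qquad v_{k+1}=u_k-h\mu\gamma_ky_k. \tag{2}$$
We write $y_k(\mu)$ for the value of $y_k$ when $x_0=v_0=1$.

**Lemma 1.** *Let $r_k=\gamma_{k-1}/\gamma_k$ and $\kappa_k=\beta_k/(1-\lambda h^2)$. The sequence $\gamma_k$ increases from $\gamma_0=h$ to $\lambda^{-1/2}$, and*
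$$\gamma_k-\gamma_{k-1}=\frac{h(1-\lambda\gamma_{k-1}^2)}{1+r_k},\qquad 1-\lambda\gamma_k^2=\beta_k(1-\lambda\gamma_{k-1}^2), \tag{3}$$
$$\alpha_k=\frac{\kappa_kh}{\gamma_k},\qquad 1-\alpha_k=\kappa_kr_k^2,\qquad h\gamma_k(v_k-y_k)=\gamma_{k-1}^2(y_k-x_k). \tag{4}$$
*Moreover, $\frac12\le\beta_k\le\kappa_k\le1$, $\gamma_k\asymp\min\{(k+1)h,\lambda^{-1/2}\}$, $r_k\ge\frac12$ for $k\ge1$, and*
$$\sum_{k\ge0}h(1-\lambda\gamma_{k-1}^2)\le2\lambda^{-1/2}. \tag{5}$$

**Proof.** Suppose $\lambda\gamma_{k-1}^2<1$. The polynomial $\gamma^2-h(1-\lambda\gamma_{k-1}^2)\gamma-\gamma_{k-1}^2$ is nonpositive at $\gamma_{k-1}$ and, if $\lambda>0$, positive at $\lambda^{-1/2}$. By induction, $\gamma_{k-1}\le\gamma_k<\lambda^{-1/2}$. Equations (3) and (4) are rearrangements of steps 1–3. The remaining claims follow from $h\le\gamma_k<\lambda^{-1/2}$ and the first identity in (3), since $1\le1+r_k\le2$. □

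The next lemma is a weighted form of the potential argument in [3], written as an identity.

**Lemma 2.** *Let $W\succeq0$ be a function of $H$, and put $V_k^W=\|v_k\|_W^2+\gamma_{k-1}^2\|x_k\|_{WH}^2$. Then*
$$\begin{aligned}E_kV_{k+1}^W={}&\|u_k\|_W^2+\beta_k\gamma_{k-1}^2\big(\|x_k\|_{WH}^2-\|y_k-x_k\|_{WH}^2\big)-h\gamma_k\|y_k\|_{WH}^2\\&+h\gamma_k^2\Big(\sum_i(W+WH)_{ii}(Hy_k)_i^2-2\|Hy_k\|_W^2\Big).\end{aligned}\tag{6}$$

**Proof.** Expanding step 5 and averaging over $i$ gives the second line of (6) plus
$$\|u_k\|_W^2-2h\gamma_k\langle u_k,WHy_k\rangle+\gamma_k^2\|y_k\|_{WH}^2 .$$
By (4), $h\gamma_ku_k=h\gamma_ky_k+\beta_k\gamma_{k-1}^2(y_k-x_k)$. Now apply $2\langle y-x,y\rangle=\|y\|^2+\|y-x\|^2-\|x\|^2$ to the form $WH$, and use $\gamma_k^2=h\gamma_k+\beta_k\gamma_{k-1}^2$. □

For $W=I$ the second line of (6) vanishes, because $H_{ii}=1$. Writing $V_k=V_k^I$, we obtain
$$E_kV_{k+1}+Q_k\le V_k+\|u_k\|^2-\|v_k\|^2,\qquad Q_k=h\gamma_k\|y_k\|_H^2+\beta_k\gamma_{k-1}^2\|y_k-x_k\|_H^2. \tag{7}$$
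For the scalar recursion, with $V_k=v_k^2+\mu\gamma_{k-1}^2x_k^2$, the same expansion gives
$$V_{k+1}\le u_k^2+\beta_k\mu\gamma_{k-1}^2x_k^2-h\gamma_k\mu y_k^2-(2-h-h\mu)h\gamma_k^2\mu^2y_k^2. \tag{8}$$
Since $2-h-h\mu\ge\frac12$, the inequality in (7) also holds for the scalar recursion, with $Q_k=h\gamma_k\mu y_k^2+\frac12h\gamma_k^2\mu^2y_k^2$.

Strong convexity is normally used to control $\|u_k\|^2-\|v_k\|^2$, but it is unavailable on the null space. We use instead the vector
$$q_k=v_k-\gamma_{k-1}x_k .$$
Its update $q_{k+1}=u_k-\gamma_ky_k$ involves neither $H$ nor $i(k)$.

**Lemma 3.** *Start Algorithm 1, or the scalar recursion, at any step $j\ge0$ from a state with $\|q_j\|\le\|v_j\|$. Then*
$$EV_k+\sum_{l=j}^{k-1}EQ_l\le C_0V_j\qquad(k\ge j), \tag{9}$$
*where $C_0$ is absolute and can be taken to be $1$ when $\lambda=0$. For Algorithm 1, it follows that $E\|x_k\|_H^2$ and $E\|v_k\|_H^2$ tend to zero.*

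**Proof.** If $\lambda=0$, then $u_k=v_k$ and (9) follows from (7). Let $\lambda>0$. By (4),
$$\gamma_ky_k=\kappa_k\big((h+r_k)v_k-r_kq_k\big). \tag{10}$$
With $p_k=(1-\lambda h)r_k\in[0,1]$, this gives
$$\begin{pmatrix}u_k\\q_{k+1}\end{pmatrix}=\kappa_k\begin{pmatrix}1+\lambda hr_k&-\lambda hr_k\\1-h-p_k&p_k\end{pmatrix}\begin{pmatrix}v_k\\q_k\end{pmatrix}. \tag{11}$$

First consider the steps with $\gamma_k<1/(2\sqrt\lambda)$. They satisfy $(k+1)h\le C/\sqrt\lambda$. Let $|\cdot|$ denote the root mean square norm, and let $m_k^2=\max_{j\le l\le k}EV_l$. The second row of (11) gives
$$|q_{k+1}|\le p_k|q_k|+(1-p_k+h)m_k,$$
so $|q_k|\le(1+kh)m_k$ by induction. The first row then gives $|u_k|\le|v_k|+Ch\sqrt\lambda\,m_k$. Hence
$$EV_{k+1}+EQ_k\le EV_k+Ch\sqrt\lambda\,m_k^2 .$$
There are at most $C/(h\sqrt\lambda)$ such steps. Therefore (9) holds throughout this phase, and $\lambda E\|q_k\|^2\le CV_j$ at its end.

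For the remaining steps, put $a=\sqrt{\lambda/(1-\lambda)}\le1$. Let $B_k$ be the matrix that maps $(v_k,aq_k)$ to $(u_k,aq_{k+1})$. Replacing $r_k$ by $1$ and $\kappa_k$ by $(1+h\sqrt\lambda)^{-1}$ turns $B_k$ into
$$\frac1{1+h\sqrt\lambda}\begin{pmatrix}1+\lambda h&-h\sqrt{\lambda(1-\lambda)}\\-h\sqrt{\lambda(1-\lambda)}&1-\lambda h\end{pmatrix}.$$
This symmetric matrix has eigenvalues $(1\pm h\sqrt\lambda)/(1+h\sqrt\lambda)$, so its norm is $1$. By (3) and $\gamma_k\ge1/(2\sqrt\lambda)$, both replacements have size $O(\epsilon_k)$, where $\epsilon_k=h\sqrt\lambda(1-\lambda\gamma_{k-1}^2)$. Thus $\|B_k\|^2\le1+C\epsilon_k$, and (7) yields
$$E\big(V_{k+1}+a^2\|q_{k+1}\|^2\big)+EQ_k\le(1+C\epsilon_k)\,E\big(V_k+a^2\|q_k\|^2\big).$$
Since $\sum_k\epsilon_k\le2$ by (5), we obtain (9).

Finally, for $k\ge1$, (4) shows that each of $\|y_k\|_H^2$, $\|y_k-x_k\|_H^2$ and $\|v_k-y_k\|_H^2$ is at most $2n^2Q_k$. Since $EQ_k\to0$, the last claim follows. □

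The hypothesis of Lemma 3 holds at $j=0$, where $q_0=v_0$. It also holds at step $j+1$ for every state $(x,v)=(\xi,\gamma_j\xi)$, where $q_{j+1}=0$.

**Lemma 4.** *Start the scalar recursion with $\mu=0$ at step $j+1$ from $(x,v)=(1,\gamma_j)$. Then $x_k$ and $v_k$ remain between $1$ and $\gamma_j$, and they converge to a common limit $\Gamma_j\ge\gamma_j/2$. The value $\Gamma_{jk}$ of $y_k$ satisfies $0\le\Gamma_{jk}\le C\gamma_j(1+1/\gamma_k)$.*

**Proof.** With $d_k=v_k-x_k$, (4) gives
$$d_{k+1}=\beta_k(1-\alpha_k)d_k,\qquad x_{k+1}-x_k=\alpha_kd_k,\qquad v_k-v_{k+1}=\lambda\gamma_{k-1}^2\alpha_kd_k .$$
Since $\sum\alpha_k=\infty$, the two sequences approach a common limit monotonically from opposite sides. At each step $v$ moves no farther than $x$. Hence $\Gamma_j$ lies between $\gamma_j$ and $(1+\gamma_j)/2$.

Lemma 3 gives $|v_k|\le C\gamma_j$. The inequality $1-\alpha_l\le r_l^2$ gives $|v_k-y_k|\le(\gamma_j/\gamma_k)^2|1-\gamma_j|$. Together these prove the last claim. □

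Define $\varphi_\lambda(0)=S_\lambda(0)=0$ and, for $0<\mu\le n$,
$$\varphi_\lambda(\mu)=\frac{\mu}{\sqrt{\lambda+\mu+\mu^2}}\log\Big(\mathrm e+\frac\mu{\lambda+\mu^2}\Big),\qquad S_\lambda(\mu)=\sum_{k\ge0}h\gamma_k^2\mu^2y_k(\mu)^2 .$$

**Lemma 5.** *We have $S_\lambda(\mu)\asymp\varphi_\lambda(\mu)$. Moreover, as $\mu\to0$, uniformly in $n$,*
$$S_0(\mu)=\frac{1+o(1)}{2\pi}\sqrt\mu\,\log\frac1\mu, \tag{12}$$
*and the terms with $\gamma_k\le\mu^{-1/2}$ contribute $O(\sqrt\mu)$ to this sum.*

**Proof.** Write $S=S_\lambda(\mu)$ and
$$\psi=\min\{1,\sqrt\mu,\mu/\sqrt\lambda\},\qquad \Lambda=\min\{\mu^{-1/2},\sqrt{\mu/\lambda}\}.$$
Then $\varphi_\lambda(\mu)\asymp\psi\log(\mathrm e+\Lambda)$.

*Step 1: $S\ge c\psi$.* The recursion with $\mu=0$ fixes the state $(1,1)$. Variation of constants therefore gives
$$y_k=1-\sum_{j<k}\Gamma_{jk}h\mu y_j .$$
For $kh\ge1$ we have $\gamma_k\ge c$, so Lemma 4 and the Cauchy–Schwarz inequality give $|1-y_k|\le C\sqrt{khS}$. Thus $y_k\ge\frac12$ for $1\le kh\le t$, where $t=c/S$.

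If $t\le4$, then $S\ge c$. Otherwise, summing over $t/2\le kh\le t$ gives $S\ge c\mu^2t\min\{t^2,1/\lambda\}$. This means that $S^4\ge c\mu^2$ or $S^2\ge c\mu^2/\lambda$. In every case $S\ge c\psi$.

*Step 2: bounded $\Lambda$.* Lemma 3 gives $S\le C$. For $\lambda>0$ it also gives
$$S\le\mu\lambda^{-1/2}\sum_kh\gamma_k\mu y_k^2\le C\mu/\sqrt\lambda .$$
If $\Lambda\le L$ for a fixed $L$, then $\mu\ge L^{-2}$ or $\mu\le L^2\lambda$, and these bounds imply $S\le C_L\psi$. From now on, let $\Lambda$ exceed a sufficiently large absolute constant. Then $\lambda<\mu<1$ and $\psi=\sqrt\mu$.

*Step 3: the amplitude of the oscillation.* Put
$$\theta=h\sqrt\mu\le1/\Lambda,\qquad s_k=2\sqrt\mu\,\gamma_{k-1},\qquad w_k=\sqrt\mu\,\gamma_{k-1}x_k,$$
so that $V_k=v_k^2+w_k^2$. From (8) and $u_k^2\le\beta_kv_k^2+\lambda h\gamma_ky_k^2$, we get
$$V_{k+1}+\tfrac12h\gamma_k^2\mu^2y_k^2\le\beta_kV_k,\qquad V_0=1. \tag{13}$$
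By (2) and (4),
$$v_{k+1}=\beta_kv_k-\theta(1-\lambda/\mu)\kappa_k(\theta v_k+r_kw_k),\qquad w_{k+1}=(1-h\mu)\kappa_k(\theta v_k+r_kw_k).$$

Let $K$ be the last index with $s_K\le\Lambda$. For $k\le K$ we have $\lambda\gamma_{k-1}^2\le\frac14$, so $\frac34\theta\le s_{k+1}-s_k\le2\theta$. Each of $1-\beta_k$, $1-\kappa_k$, $h\mu$, $\theta^2$ and $\theta\lambda/\mu$ is then $O(\theta/\Lambda)$. Therefore
$$\begin{pmatrix}v_{k+1}\\w_{k+1}\end{pmatrix}=\begin{pmatrix}1&-\theta\\\theta&1\end{pmatrix}\begin{pmatrix}v_k\\r_kw_k\end{pmatrix}+O\Big(\frac\theta\Lambda\sqrt{V_k}\Big). \tag{14}$$
The first index $j_0$ with $s_{j_0}\ge\frac12$ satisfies $j_0\theta\le\frac23+\theta$. Hence $v_{j_0}\ge\frac14$ by (13) and (14), and $V_{j_0}\asymp1$.

For $j_0\le k\le K$, write $(v_k,w_k)=\sqrt{V_k}(\cos\omega_k,\sin\omega_k)$. By (3),
$$1-r_k=\theta a_k,\qquad a_k=\frac{2(1-\lambda\gamma_{k-1}^2)}{s_k+s_{k+1}}\le\frac1{s_k},$$
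and $a_k$ decreases. Equation (14) gives
$$\omega_{k+1}-\omega_k=\theta+O(\theta/s_k),\qquad \log\frac{V_{k+1}}{V_k}=-\theta a_k(1-\cos2\omega_k)+O(\theta/\Lambda). \tag{15}$$
The first relation implies $2\theta\cos2\omega_k=\sin2\omega_{k+1}-\sin2\omega_k+O(\theta/s_k)$. For any decreasing weights $0\le b_l\le1/s_l$, summation by parts now gives
$$\sum_{l=j}^{k-1}\theta b_l\cos2\omega_l=O(1/s_j)\qquad(j_0\le j\le k\le K). \tag{16}$$
Apply this with $b_l=a_l$ to the second relation in (15), noting that $\theta a_l=\log(s_{l+1}/s_l)+O(\theta^2)$. Then apply it with $b_l=1/s_l$. We obtain, respectively,
$$\log\frac{s_kV_k}{s_jV_j}=O\Big(\frac1{s_j}+\frac{s_k}\Lambda\Big),\qquad \sum_{l=j}^{k-1}\frac{\theta\sin^2\omega_l}{s_l}=\frac12\sum_{l=j}^{k-1}\frac\theta{s_l}+O(1). \tag{17}$$
In particular, $V_k\asymp1/s_k$ for $j_0\le k\le K$.

*Step 4: summation.* The $k$th term of $S$ equals
$$\sqrt\mu\,(1-h\mu)^{-2}\,\theta w_{k+1}^2. \tag{18}$$
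By (17) and $V_k\le1$, the terms with $k<K$ have a sum of order $\sqrt\mu\log\Lambda$.

If $\Lambda=\mu^{-1/2}$, then (13) bounds the sum of the remaining terms by $2V_K=O(\sqrt\mu)$. If $\Lambda=\sqrt{\mu/\lambda}$, then (13) and (3) give $V_{k+1}\le\frac43V_K(1-\lambda\gamma_k^2)$ for $k\ge K$. By (18) and (5), the remaining terms then sum to $O(\mu V_K/\sqrt\lambda)=O(\sqrt\mu)$. This proves $S\asymp\varphi_\lambda(\mu)$.

*Step 5: the constant.* Let $\lambda=0$ and $\mu\to0$, so that $\Lambda=\mu^{-1/2}$ and $\theta\to0$. We identify the Bessel profile known from the differential equation for Nesterov's method [9].

By (3), $1-r_k=O(1/(k+1))$ and $s_k=k\theta+O(\theta\log(k+2))$. On a fixed bounded range of $s_k$, (14) reads
$$v_{k+1}-v_k=-\theta r_kw_k+o(\theta),\qquad s_{k+1}w_{k+1}-s_kw_k=\theta s_{k+1}v_k+o(\theta).$$
Since $V_k\le1$, the piecewise linear interpolants of $v_k$ and $s_kw_k$ are uniformly Lipschitz there. Every subsequential limit satisfies
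$$v(s)=1-\int_0^sw(t)\,dt,\qquad sw(s)=\int_0^stv(t)\,dt .$$
By Gronwall's inequality this system has at most one locally bounded solution. That solution is $(J_0,J_1)$, because $J_0'=-J_1$ and $(sJ_1)'=sJ_0$. We also have $s(J_0(s)^2+J_1(s)^2)\to2/\pi$ as $s\to\infty$ [10, §§10.6, 10.17].

By (17), $s_kV_k$ is therefore arbitrarily close to $2/\pi$ on the range $M\le s_k\le\Lambda/M$, if we first take $M$ large and then $\mu$ small. On this range $\sum\theta/s_k=\log\Lambda+O(\log M)$. All other terms contribute $O(\sqrt\mu\log M)$ to $S$. Equations (17) and (18) now give $S=(1+o(1))\pi^{-1}\sqrt\mu\log\Lambda$, which is (12). The last assertion follows from (18), since $\gamma_k\le\mu^{-1/2}$ means $s_{k+1}\le2$. □

**Theorem 1.** *Consider problem (1), and let $\lambda\in[0,1/2]$. The NARCD iterates $x_k$ and $v_k$ converge in mean square to the same random least-squares solution $x_\infty$. It satisfies $Ex_\infty=x^\dagger$ and*
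$$c\,\eta\,\|x_0-x^\dagger\|_{\varphi_\lambda(H)}^2\ \le\ E\|x_\infty-x^\dagger\|^2\ \le\ C\,\|x_0-x^\dagger\|_{\varphi_\lambda(H)}^2, \tag{19}$$
*where $c$ and $C$ are absolute constants. The upper bound also holds for $E\|v_k-Ev_k\|^2$, for every $k$.*

**Proof.** By Lemma 3, the components of $x_k$ and $v_k$ in the range of $H$ tend to zero in mean square.

For the null components, let $\chi_j=-g_jNe_{i(j)}$. These vectors are martingale differences, because $NH=0$. By linearity, $Nx_k$ and $Nv_k$ are combinations of $\chi_0,\dots,\chi_{k-1}$ whose coefficients are the scalar sequences of Lemma 4. The coefficient of $\chi_j$ is at most $n\gamma_j$ and tends to $\Gamma_j\ge\gamma_j/2$.

Since $E\|Nv_k\|^2$ is bounded by (9), Fatou's lemma gives $\sum_j\gamma_j^2E\|\chi_j\|^2<\infty$. By dominated convergence, both sequences converge in mean square to
$$x_\infty=\sum_{j\ge0}\Gamma_j\chi_j .$$
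This vector lies in the null space and has mean zero.

Put $G_j=HEy_j$. Orthogonality and Jensen's inequality give
$$E\|x_\infty\|^2=\sum_j\Gamma_j^2h\sum_iN_{ii}E(Hy_j)_i^2\ \ge\ \frac\eta4\sum_jh\gamma_j^2\|G_j\|^2=\frac\eta4\|x_0\|_{S_\lambda(H)}^2 .$$

For the upper bound, let $M_j$ be the random matrix that maps $(x_j,v_j)$ to $(x_{j+1},v_{j+1})$. The standard telescoping expansion of a product of independent matrices gives
$$(x_k,v_k)-E(x_k,v_k)=\sum_{j<k}M_{k-1}\cdots M_{j+1}(M_j-EM_j)\,E(x_j,v_j). \tag{20}$$
Denote the $j$th term by $(x_k^{(j)},v_k^{(j)})$. It is Algorithm 1 started at step $j+1$ from $(\xi_j,\gamma_j\xi_j)$, where
$$\xi_j=hG_j-(G_j)_{i(j)}e_{i(j)} .$$
Conditional on all indices other than $i(j)$, this term has mean zero and all later terms are fixed. The terms are therefore uncorrelated. The expected initial potential of the $j$th term is
$$D_j=\gamma_j^2E\|\xi_j\|_{I+H}^2=h\gamma_j^2\,G_j^T\big((2-h)I-hH\big)G_j. \tag{21}$$
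Applying Lemma 3 conditionally on $i(j)$, we obtain
$$E\|v_k-Ev_k\|^2=\sum_{j<k}E\|v_k^{(j)}\|^2\le C_0\sum_jD_j\le2C_0\|x_0\|_{S_\lambda(H)}^2. \tag{22}$$
Let $k\to\infty$ and apply Lemma 5. □

**Remark 1.** The lower bound must depend on the position of the null space. If $H$ is block diagonal and the initial error lies in a nonsingular block, then $x_\infty=x^\dagger$.

The factor $\eta$ can nevertheless be very pessimistic. For $\tau>0$, define
$$R_\tau=\tau(\tau I+H)^{-1},\qquad \varrho(\tau)=\min_i\frac{N_{ii}}{\tau+(R_\tau)_{ii}}\in[0,1].$$
The matrix $R_\tau$ is a smoothed projector onto the eigenvalues below $\tau$. Thus $\varrho(\tau)$ compares the null space with the nearly null space, and it can be close to $1$ when $\eta$ is close to $0$.

**Theorem 2.** *Consider problem (1), and let $\lambda=0$. Suppose that $x_0-x^\dagger\neq0$ lies in the span of the eigenvectors of $H$ with eigenvalues in $(0,\varepsilon]$, where $\varepsilon<1$. Let $F(\mu)=\pi^{-1}\sqrt\mu\log(1/\mu)$ on $(0,1)$, and $F=0$ elsewhere. Then*
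$$(1-o(1))\Big(1-\frac1n\Big)\varrho\Big(\sqrt\varepsilon+\frac8n\Big)\ \le\ \frac{E\|x_\infty-x^\dagger\|^2}{\|x_0-x^\dagger\|_{F(H)}^2}\ \le\ 1+o(1) \tag{23}$$
*as $\varepsilon\to0$, uniformly in $A$, $n$ and $x_0$.*

**Proof.** The upper bound follows from (22), with $C_0=1$, and (12).

For the lower bound, put $\tau=\sqrt\varepsilon+8h$, $R=R_\tau$, $W=I-R$ and $\varrho=\varrho(\tau)$. Then
$$RH^2=\tau WH,\qquad N_{ii}\ge\varrho\,(R+RH)_{ii}, \tag{24}$$
where the inequality uses $RH\preceq\tau I$. We claim that
$$\lim_{k\to\infty}E\|Nv_k^{(j)}\|^2\ge\varrho D_j\qquad\text{whenever }\gamma_j\ge\varepsilon^{-1/2}. \tag{25}$$

Fix such a $j$ and omit the superscript. For $k>j$, Lemma 2 and (24) give
$$\begin{aligned}E_kV_{k+1}^W-V_k^W={}&h\gamma_k^2\Big(2\tau-\frac1{\gamma_k}\Big)\|y_k\|_{WH}^2-\gamma_{k-1}^2\|y_k-x_k\|_{WH}^2\\&-h\gamma_k^2\sum_i(R+RH)_{ii}(Hy_k)_i^2 .\end{aligned}\tag{26}$$

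We first show that the first term dominates the second after summation. Identity (10) also holds for $\lambda=0$, with $\kappa_k=1$. Substituting $v_k=q_{k+1}+\gamma_ky_k$ in it gives
$$(r_k+h)q_{k+1}=r_kq_k-\big(h-(1-r_k)\big)\gamma_ky_k .$$
Here $0\le1-r_k\le h$, since $\gamma_k\ge1$. By convexity,
$$(r_k+h)\|q_{k+1}\|_{WH}^2\le r_k\|q_k\|_{WH}^2+h\gamma_k^2\|y_k\|_{WH}^2 .$$
Divide by $r_k$ and sum over $j<k<K$, for any $K$. Since $q_{j+1}=0$,
$$\sum_k\frac h{r_k}\|q_{k+1}\|_{WH}^2\le\sum_k\frac h{r_k}\gamma_k^2\|y_k\|_{WH}^2 .$$
By (4), $\gamma_{k-1}(y_k-x_k)=(h/r_k)\big(q_{k+1}+(\gamma_k-1)y_k\big)$. Using $r_k\ge\frac12$, we conclude that
$$\sum_k\gamma_{k-1}^2\|y_k-x_k\|_{WH}^2\le16h\sum_kh\gamma_k^2\|y_k\|_{WH}^2 .$$
Because $2\tau-1/\gamma_k\ge16h$, the first line on the right of (26) has a nonnegative sum. By (24) and the martingale property of $Nv_k$,
$$\varrho\,\big(EV_{j+1}^W-EV_K^W\big)\le\sum_{j<k<K}h\gamma_k^2\sum_iN_{ii}E(Hy_k)_i^2=E\|Nv_K\|^2-E\|Nv_{j+1}\|^2. \tag{27}$$

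Next we show that $\liminf_KEV_K^W=0$. Lemma 3 and $W\preceq H/\tau$ give $E\|v_K\|_W^2\to0$. We also have $\sum_k\gamma_kE\|y_k\|_H^2<\infty$ and $\sum_k1/\gamma_k=\infty$, so $\liminf_k\gamma_k^2E\|y_k\|_H^2=0$. It remains to note that $\|x_{k+1}\|_{WH}\le\|x_{k+1}\|_H\le\|y_k\|_H$.

Finally, $NG_j=0$, and a variance is at most the corresponding second moment. Hence
$$E\|Nv_{j+1}\|^2=h\gamma_j^2\sum_iN_{ii}(G_j)_i^2\ge\varrho\,\gamma_j^2E\|\xi_j\|_{R+RH}^2=\varrho\,(D_j-EV_{j+1}^W).$$
Since $E\|Nv_K\|^2$ is nondecreasing, this inequality and (27) prove (25).

By (20), Fatou's lemma, (25) and (21),
$$E\|x_\infty\|^2\ge2(1-h)\varrho\sum_{j:\,\gamma_j\ge\varepsilon^{-1/2}}h\gamma_j^2\|G_j\|^2 .$$
For each eigenvalue $\mu\le\varepsilon$, the omitted terms have $\gamma_j\le\mu^{-1/2}$. Lemma 5 now gives the lower bound in (23). □

## 3. The Limit of Randomized Coordinate Descent with Momentum

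The RCDm method [1,5] starts from $x_{-1}=x_0$. With the origin at $x^\dagger$, it reads
$$x_{k+1}=x_k-(Hx_k)_{i(k)}e_{i(k)}+\delta(x_k-x_{k-1}).$$
We compute the variance of its limit for comparison. The proof combines the martingale argument of [7, Corollary 2.4] with the usual auxiliary sequence for the heavy ball method [11].

**Theorem 3.** *Consider problem (1), and let $0\le\delta<1/2$. RCDm converges in mean square to a least-squares solution $x_\infty$ with mean $x^\dagger$, and*
$$\frac{\eta}{1+2\delta}\,\|x_0-x^\dagger\|_H^2\ \le\ E\|x_\infty-x^\dagger\|^2\ \le\ \frac{\bar\eta\,(1+4\delta)}{1-2\delta}\,\|x_0-x^\dagger\|_H^2. \tag{28}$$

**Proof.** Put $z_k=x_k-\delta x_{k-1}$ and $f_k=hE\|Hx_k\|^2$. Then $z_{k+1}=z_k-(Hx_k)_{i(k)}e_{i(k)}$, so
$$E\|z_{k+1}\|_H^2=E\|z_k\|_H^2-f_k+2\delta hE\langle Hx_k,Hx_{k-1}\rangle. \tag{29}$$
The last term has absolute value at most $\delta(f_k+f_{k-1})$, and it is nonnegative for $k=0$. Also $f_{-1}\le\|x_0\|_H^2$. Summing (29) gives
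$$(1-2\delta)\sum_{k\ge0}f_k\le\big((1-\delta)^2+\delta\big)\|x_0\|_H^2 .$$
Thus the range components of $x_k$ and $z_k$ tend to zero. Summing (29) again gives
$$(1-\delta)^2\|x_0\|_H^2\le(1+2\delta)\sum_{k\ge0}f_k .$$

The martingale $Nz_k$ starts at zero, and its increments have second moments between $\eta f_k$ and $\bar\eta f_k$. It therefore has a mean square limit $z_\infty$. From $Nx_k=\delta Nx_{k-1}+Nz_k$ we obtain $x_k\to z_\infty/(1-\delta)$. The two bounds on $\sum f_k$ give (28), because $(1-\delta)^{-2}\le4$. □

## 4. Examples and Comparisons

The examples below are evaluated analytically. We call $E\|x_\infty-x^\dagger\|^2/\|x_0-x^\dagger\|^2$ the *relative variance*.

Let $n\ge4$ be a power of two, and let $U$ be the Sylvester–Hadamard matrix divided by $\sqrt n$. Given nonnegative numbers $\mu_1,\dots,\mu_n$ with sum $n$, take $H=U\operatorname{diag}(\mu_l)U^T$ and $A=H^{1/2}$. Every function of $H$ has constant diagonal. In particular, $A$ has unit columns and $\eta=\bar\eta=d/n$, where $d$ is the nullity.

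### 4.1. A Small Null Space

Take $d$ zero eigenvalues, where $1\le d\le n-2$, and one eigenvalue $0<\mu\le n^{-2}$. Let the others be equal, so that they are at least $1$. Place the initial error along the eigenvector of $\mu$.

For $\tau=\sqrt\mu+8/n\le9/n$, we have $(R_\tau)_{ii}\le(d+1)/n+\tau$, and hence $\varrho(\tau)\ge d/(d+19)$. As $n\to\infty$, Theorem 2 shows that the relative variance of NARCD with $\lambda=0$ lies between
$$\frac d{d+19}\cdot\frac{1-o(1)}\pi\sqrt\mu\log\frac1\mu\qquad\text{and}\qquad\frac{1+o(1)}\pi\sqrt\mu\log\frac1\mu .$$
Letting $d\to\infty$, however slowly, shows that the constant $1/\pi$ is sharp.

By Theorem 3, the relative variance of RCD is exactly $d\mu/n$. For $d=1$ and $\mu=n^{-2}$, RCD gives $n^{-3}$, while NARCD gives order $n^{-1}\log n$.

### 4.2. Correlated Columns

The random test matrices in [1] have a dominant right singular vector close to the all-ones vector $\mathbf 1$, which is also the chosen solution. For a rank-deficient analogue, assign the eigenvalue $n/2$ to $\mathbf 1$, take $d=n/2$, and let the other eigenvalues be equal. Set $b=A\mathbf 1$ and $x_0=0$, so that $x^\dagger=\mathbf 1$.

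The relative variance of RCD is now $n/4$, and that of RCDm is at least $n/8$ for $0\le\delta<1/2$. By Theorem 1, NARCD has relative variance of order $1$ for every $\lambda\in[0,1/2]$. The ranking of Section 4.1 is reversed.

**Remark 2.** The initialization $\gamma_{-1}=0$ is essential here. Suppose that $\lambda>0$ and the limiting value $\gamma_k\equiv\lambda^{-1/2}$ is used from the start. The computation in Lemma 4 then gives $\Gamma_0=(1+\lambda^{-1/2})/2$. The first step alone contributes at least $n/(32\lambda)$ to $\liminf_kE\|N(x_k-x^\dagger)\|^2/\|x^\dagger\|^2$.

### 4.3. Other Momentum Schemes

Changing the momentum coefficients cannot give an accelerated residual bound together with a null-space error of smaller order than $\eta\sqrt\mu$.

**Proposition 1.** *Let $x_K=x_0-\sum_{j<K}(Y_j)_{i(j)}e_{i(j)}$, where the indices are independent and uniform. Suppose that each $Y_j$ is square integrable, lies in the range of $H$, and is determined before $i(j)$ is drawn. Then*
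$$E\|N(x_K-x_0)\|^2\ge\frac{\eta n}K\,\|Ex_K-x_0\|^2 .$$

**Proof.** The null components of the summands are martingale differences. The left side is therefore at least $\eta h\sum_jE\|Y_j\|^2\ge(\eta h/K)\|\sum_jEY_j\|^2$. Now use $Ex_K-x_0=-h\sum_jEY_j$. □

This covers every scheme that forms its iterates by adding sampled coordinate gradients to $x_0$ with predetermined scalar coefficients. Suppose that such a scheme satisfies
$$E\|A(x_K-x^\dagger)\|^2\le Mn^2\|x_0-x^\dagger\|^2/K^2$$
for all $K$, with $M\ge1$. Let the initial error be an eigenvector with eigenvalue $\mu\le1$, and take $K=\lceil2n\sqrt{M/\mu}\rceil$. Then $\|Ex_K-x_0\|\ge\frac12\|x_0-x^\dagger\|$, so
$$E\|N(x_K-x^\dagger)\|^2\ge c\,\eta\sqrt{\mu/M}\,\|x_0-x^\dagger\|^2 .$$

## 5. Conclusions

For unit columns, NARCD with $0\le\lambda\le1/2$ and RCDm with $0\le\delta<1/2$ both converge to unbiased random estimates of the solution nearest to the starting point. Their variances obey different laws. RCDm retains the weight $\mu$ of RCD, while NARCD has the weight $\varphi_\lambda(\mu)$, up to absolute constants and a leverage factor in the lower bound. For $\lambda=0$ and small eigenvalues, the sharp constant is $1/\pi$, and a very small null space can suffice to attain it. Proposition 1 shows that the square root is a necessary cost of acceleration for the schemes considered there. We do not know whether the logarithm is also necessary for every accelerated scheme.
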